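\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb}
\usepackage[margin=3.2cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\interior}{\operatorname{Int}}

\title[Controllability with parameters]{Localized local controllability implies\\ controllability with parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A control system is localized locally controllable if, from every state, one can attain a neighborhood of that state while staying arbitrarily close to it. We prove that, for a smooth system on a connected finite-dimensional manifold, this property is equivalent to a parametric one: every continuous family of paths indexed by a polyhedron can be followed by a continuous family of piecewise constant controls, with exact endpoints and, up to reparametrization, with arbitrary precision. Neither a Lie bracket condition nor a symmetry is assumed. It follows that such a system has a continuous motion planner exactly when the manifold is contractible, and that its reparametrized trajectories between two states have the weak homotopy type of the loop space. With unbounded controls, small-time local controllability at every state does not guarantee a continuous motion planner, even in the plane.
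\end{abstract}

\maketitle

{\small\noindent\textbf{Keywords:} local controllability, motion planning, endpoint map, $h$-principle}

\section{Introduction}

On a connected smooth manifold $M$ of dimension $n\ge1$, consider the system
\begin{equation}\label{eq:C}\tag{C}
\dot x=F(x,u(t)),\qquad u(t)\in U,
\end{equation}
with $F$ smooth and $U$ an arbitrary nonempty subset of $\R^m$. We fix a complete Riemannian metric on $M$, with distance $d$. A \emph{control} is a measurable map $u$, defined up to null sets, from an interval $[0,T(u)]$ to a compact subset of $U$. The duration $T(u)$ may be zero. The corresponding solution issued from $x$ is written $\phi(\cdot,x,u)$.

Let $\A_{x,\Omega}$ be the set of states attained from $x$ by trajectories contained in $\Omega$. In the terminology of Boscain, Cannarsa, Franceschi and Sigalotti \cite{BCFS}, system \eqref{eq:C} is \emph{locally controllable} if $x\in\interior\A_{x,M}$ for all $x$, and \emph{localized locally controllable} (L-locally controllable) if
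\[
x\in\interior\A_{x,\Omega}\qquad\text{for every $x\in M$ and every neighborhood $\Omega$ of $x$.}
\]
Requiring short durations instead of small excursions gives \emph{ST-local controllability}. Requiring both at once gives \emph{STL-local controllability}.

Each of these four properties implies that any state can be steered to any other \cite{G85,G95,BCFS}; see \cite{KS} for compact $M$. In \cite{BCFS} the steering control comes from a connectedness argument, which gives no information on how it depends on the two states. We ask: \emph{which forms of local controllability allow one to choose the control continuously?} We show that L-local controllability does, as far as the topology of $M$ permits, and that ST-local controllability does not.

We need some vocabulary. An \emph{arc} is a pair $a=(x,u)$ such that $\phi(\cdot,x,u)$ is defined on $[0,T]$, where $T=T(u)$. Its \emph{curve} is $\gamma_a(s)=\phi(sT,x,u)$, $s\in[0,1]$, and we write $a:x\to y$ if $\gamma_a(1)=y$. The arc is \emph{normal} if no nonzero covector annihilates
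\[
v_a(s)=T\,\big(\partial_x\phi(sT,x,u)\big)^{-1}F\big(\gamma_a(s),u(sT)\big)\in T_xM
\]
for almost every $s$. If $u$ is piecewise constant, this says that the endpoint has rank $n$ as a function of the durations of the pieces, which is Sussmann's normal reachability \cite{Su}. Controls are compared by the $L^1$-type distance
\[
\rho(u,u')=|T(u)-T(u')|+\int_0^{\min\{T(u),T(u')\}}\min\{1,|u(t)-u'(t)|\}\,dt .
\]
A \emph{family of arcs} over a metrizable space $P$ is a continuous map $p\mapsto a_p=(x_p,u_p)$ such that, locally in $p$, all the $u_p$ take values in one compact subset of $U$. It is \emph{normal} if each $a_p$ is. It is \emph{simple} if, locally in $p$, the $u_p$ are piecewise constant, take values in one finite set, and have a bounded number of switchings.

A \emph{family of paths} is a continuous map $(p,s)\mapsto c_p(s)$ from $P\times[0,1]$ to $M$. Given a positive function $\eps$ on $P$, we say that $a$ \emph{$\eps$-tracks} $c$ if $a_p:c_p(0)\to c_p(1)$ and
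\[
d\big(\gamma_{a_p}(\theta_p(s)),c_p(s)\big)<\eps(p),\qquad p\in P,\ s\in[0,1],
\]
for some increasing homeomorphisms $\theta_p$ of $[0,1]$ depending continuously on $p$. A \emph{polyhedron} is a locally finite simplicial complex, and a \emph{subpolyhedron} is a subcomplex.

\begin{theorem}\label{thm:main}
Let \eqref{eq:C} be L-locally controllable. Let $c$ be a family of paths over a polyhedron $P$, and let $\eps:P\to(0,\infty)$ be continuous. Then $c$ is $\eps$-tracked by a simple normal family of arcs.

More generally, let $a$ be a normal family over a subpolyhedron $Q$, with $\gamma_{a_q}=c_q$ for $q\in Q$. Then $a$ extends to a normal family over $P$ that $\eps$-tracks $c$, with $\theta_q=\id$ for $q\in Q$. The extension can be taken simple if $a$ is simple.

Conversely, if every single path can be $\eps$-tracked for every $\eps>0$, then \eqref{eq:C} is L-locally controllable.
\end{theorem}

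In Gromov's language \cite{Gr}, L-local controllability is thus necessary and sufficient for normal trajectories to satisfy the parametric, $C^0$-dense $h$-principle, relative in the parameter.

To state the consequences, let $\Pi(x,y)$ be the space of continuous paths from $x$ to $y$, with the uniform topology. A \emph{motion planner} on an open set $O\subset M\times M$ is a family of arcs $a_{(x,y)}:x\to y$ over $O$. Farber's \emph{topological complexity} $\mathrm{TC}(M)$ is the least number of open sets that cover $M\times M$ and on each of which a path from $x$ to $y$ can be chosen continuously. It equals $1$ if and only if $M$ is contractible \cite{Fa}.

\begin{theorem}\label{thm:cons}
Let \eqref{eq:C} be L-locally controllable.
\begin{enumerate}
\item[(i)] The least number of motion planners whose domains cover $M\times M$ is $\mathrm{TC}(M)$, and it is attained by simple planners. In particular, there is a motion planner on $M\times M$ if and only if $M$ is contractible.
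\item[(ii)] For all $x,y\in M$, let $\Gamma(x,y)$ be the set of paths $\gamma_a\circ\theta$, where $a:x\to y$ is any arc and $\theta$ any increasing homeomorphism of $[0,1]$. The inclusion $\Gamma(x,y)\subset\Pi(x,y)$ is a weak homotopy equivalence.
\item[(iii)] Let $U$ be compact, and let $\Nor$ be the space of normal arcs, with the topology given by $d$ and $\rho$. The map $\Nor\to M\times M$ that sends an arc to its endpoints is a Serre fibration. The map $a\mapsto\gamma_a$ is a weak homotopy equivalence from its fiber over $(x,y)$ to $\Pi(x,y)$.
\end{enumerate}
\end{theorem}

Both theorems apply to STL-locally controllable systems. They also apply to ST-locally controllable systems with $U$ compact, since trajectories of short duration then stay near their starting point. Section~\ref{s:forms} shows that (i) can fail for an ST-locally controllable system with $U$ unbounded, and that normality cannot be dropped from (iii). We make no claim on the duration of the controls, and Section~\ref{s:forms} shows that it cannot be kept small in general.

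\subsection*{Key steps of the proof of Theorem~\ref{thm:main}}
Every point of $M$ is the base point of a small normal loop. Perturbing this loop gives a continuous steering law between nearby states. The difficulty is to patch such laws. On the diagonal each of them still runs through a loop, and the region it serves may be far smaller than that loop. So if one tries to absorb one law into a perturbation of the previous one, the regions may shrink at each step and the process may stall.

The following lemma avoids this. We write $ab$ for the arc $a$ followed by the arc $b$. A \emph{homotopy} is a normal family over $P\times[0,1]$ whose endpoints do not depend on the second variable.

\begin{lemma}\label{lem:detour}
Let $P$ be a compact polyhedron, $a_p:x_p\to y_p$ a normal family, and $\beta_p:z_p\to x_p$ any family. For every $\eps>0$ there is $\delta\in(0,\eps)$ with the following property. If a family $\eta$ $\delta$-tracks the reversed curves $s\mapsto\gamma_{\beta_p}(1-s)$, then there is a homotopy from $a_p$ to $\eta_p\beta_pa_p$. It has the form $\ell_{p,t}\,a_{p,t}$, for two families such that
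\begin{itemize}
\item $\ell_{p,0}$ has duration zero, $\ell_{p,1}=\eta_p\beta_p$, and $\ell_{p,t}$ stays within $\eps$ of the image of $\gamma_{\beta_p}$;
\item $a_{p,0}=a_{p,1}=a_p$, and $\gamma_{a_{p,t}}$ is uniformly within $\eps$ of $\gamma_{a_p}$.
\end{itemize}
The homotopy is simple if $a$, $\beta$ and $\eta$ are.
\end{lemma}

The point is that $\beta$ need not be small: a detour of any size can be grown continuously, provided that the way out runs close enough to the way back. The family $\eta$ is itself the solution of a tracking problem. By using the lemma at both ends of an arc, we will need that problem only with fewer parameters. This gives the next statement by induction on $\dim P$.

\begin{proposition}\label{prop:abs}
If \eqref{eq:C} is L-locally controllable, then for every $\eps>0$ every family of paths over a compact polyhedron is $\eps$-tracked by a simple normal family.
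\end{proposition}

One more use of Lemma~\ref{lem:detour} gives Theorem~\ref{thm:main} for compact $P$. Appendix~\ref{app} removes the compactness.

\medskip
The closest earlier results that we know assume a bracket condition. Sarychev \cite{Sa}, Dominy and Rabitz \cite{DR}, and Boarotto and Lerario \cite{BL} proved homotopy lifting for the endpoint map in the uniform, $W^{1,1}$ and suitable $W^{1,p}$ topologies, respectively; see also Ge \cite{Ge}. They treat systems that are linear or affine in unconstrained controls, with bracket generating controlled fields. In that setting their results include singular controls, and so say more than Theorem~\ref{thm:cons}(iii). The proofs in \cite{DR,BL} use commutators of flows to build a local steering law whose duration vanishes on the diagonal. Under our hypothesis such a law need not exist near any point (Example~\ref{ex:nowhere}). For bracket generating distributions, the approximation of a single path goes back to Haynes and Hermes \cite{HH}, and parametric flexibility of smooth horizontal curves is studied in the analytic case by del Pino and Shin \cite{PS}.

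Some of our tools are borrowed. Lemma~\ref{lem:single} is essentially the argument of \cite[Appendix~A]{BCFS}, which follows Krener \cite{Kr}. Lemmas~\ref{lem:corr} and~\ref{lem:glue} are standard devices in the theory of the $h$-principle. The general idea of gaining flexibility by adding loops appears in Coron's return method \cite{Co} and in Saldanha's work on locally convex curves \cite{Sal}.

\section{On the role of the different local notions}\label{s:forms}

The first example shows that ST-local controllability cannot replace the hypothesis of Theorem~\ref{thm:cons}(i). Hence neither can local controllability or controllability.

\begin{example}[ST-local controllability does not give a motion planner]\label{ex:saddle}
On $\R^2$, let $X(x)=(x_1,-x_2)$ and $h(x)=|x|^2-1$, and consider
\[
\dot x=u_0X(x)-h(x)\,w,\qquad u_0\ge1,\quad w\in\R^2 .
\]
Every $C^1$ path that avoids the circle $S=\{h=0\}$ is a trajectory. Put $g(x)=x_1^2-x_2^2$. Along any trajectory,
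\begin{equation}\label{eq:hg}
\dot h=2u_0\,g-2h\,\langle x,w\rangle,\qquad \dot g=2u_0|x|^2-2h\,\langle X(x),w\rangle .
\end{equation}
In particular $\ddot h=4|x|^2$ along $X$, so an integral curve of $X$ through a point of $S$ is off $S$ at all small nonzero times. The field $X$ leaves the unit disk at $(1,0)$ and enters it at $(0,1)$. Therefore any state can be steered to any other in arbitrarily small time.

We claim that there is no family of arcs $a_p:(p,0)\to(2,0)$, $p\in[-1,1]$. The argument is Wa\.zewski's \cite{Wa}. Suppose that a trajectory is on $S$ at a time $t_0$ before its final time. By \eqref{eq:hg}, $h(t)$ is the integral of $g$ over $[t_0,t]$ against a positive weight, and $g$ is strictly increasing near $t_0$. So just after $t_0$ we have $h<0$ if $g(t_0)<0$, and $h>0$ if $g(t_0)\ge0$.

Given such a family, let $t_p$ be the infimum of the times at which $h>0$ along $a_p$. The state $z_p$ at time $t_p$ lies in the closed set $S^+=S\cap\{g\ge0\}$. The function $p\mapsto t_p$ is upper semicontinuous by its definition. It is also lower semicontinuous: if $p_j\to p$ and $t_{p_j}\to t$, then $a_p$ is in $S^+$ at time $t$, whence $t_p\le t$. Thus $p\mapsto z_p$ is a path in $S^+$ from $(-1,0)$ to $(1,0)$. This is impossible, since $x_1\neq0$ on $S^+$.
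\end{example}

\begin{example}[Normality is needed in Theorem~\ref{thm:cons}(iii)]\label{ex:gap}
On $\R^2$, with $e_1=(1,0)$, consider
\[
\dot x=u_0e_1+|x|^2w,\qquad u_0\in[0,1],\quad |w|\le1 .
\]
Away from the origin every direction is admissible, and the origin can be left and reached along $e_1$. Since punctured disks are connected, the system is L-locally controllable.

Take an arc $0\to0$ of duration $T$, and let $r=\max|x(t)|$. Its trajectory solves $\dot x=u_0e_1+A(t)x$, where $A=wx^{\top}$ has norm at most $r$. The transition matrix $\Psi$ of $A$ satisfies $\|\Psi(T,t)-I\|\le e^{rT}-1$. If $rT<\log2$, the identity
\[
0=x_1(T)=\int_0^Tu_0(t)\,\langle\Psi(T,t)e_1,e_1\rangle\,dt
\]
forces $u_0=0$, and then $r=0$. So the continuous function $rT$, on the space of all arcs $0\to0$, takes the value $0$ and some positive values, but no value in $(0,\log2)$. This space is therefore disconnected, whereas $\Pi(0,0)$ is contractible. We also see that a normal arc that $\eps$-tracks the constant path at the origin lasts at least $(\log2)/\eps$.
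\end{example}

\begin{example}[L-local controllability with no reversible direction]\label{ex:nowhere}
On $\R^3$ consider
\[
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1u_2+|u|^2,\qquad |u|\le1 .
\]
The form $dx_3-x_1dx_2$ is positive on every nonzero admissible velocity, so no nonconstant trajectory can be traveled backwards. If $(x_1,x_2)$ returns to its initial value at a time $T\le2$, then
\[
x_3(T)-x_3(0)=\int_0^T\big((x_1-x_1(0))u_2+|u|^2\big)\,dt\ge\Big(1-\frac T2\Big)\int_0^T|u|^2dt\ge0 .
\]
Hence small-time local controllability fails at every point.

Theorems~\ref{thm:main} and~\ref{thm:cons} nevertheless apply. Let $\Omega$ be open and connected. As $\kappa\to0$, the trajectory of the slow control $\kappa u(\kappa t)$ converges, after rescaling time, to the trajectory of $u$ for the Heisenberg system, obtained by deleting $|u|^2$. By the Chow--Rashevskii theorem, $\A_{x,\Omega}$ is dense in $\Omega$. The admissible velocities span $\R^3$, so by Krener's theorem \cite{Kr} the states that can be steered within $\Omega$ to a given $y\in\Omega$ form a set with nonempty interior. Thus $\A_{x,\Omega}=\Omega$.
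\end{example}

\section{Proofs}

\subsection{Preliminaries}
For a family $(x_p,u_p)$, the point $\phi(sT(u_p),z,u_p)$ is defined for $s\in[0,1]$ and $z$ near $x_p$, locally uniformly in $p$. This point and its differential in $z$ are continuous in $(p,s,z)$, by Gronwall's inequality (see, e.g., \cite{So}).

We write $a|_{[s,s']}$ for the subarc of $a$ between the times $sT$ and $s'T$. Concatenation and restriction, with $s,s'$ as additional parameters, preserve families and simple families. So does gluing along a locally finite closed cover of the parameter space. A normal arc has positive duration, and an arc with a normal subarc is normal. Time reversal turns arcs of \eqref{eq:C} into arcs of the system defined by $-F$, and it preserves families, simplicity, normality and tracking.

\begin{remark}\label{rk:rep}
Let $P$ be compact and $a_p:c_p(0)\to c_p(1)$. Suppose that
\[
d\big(\gamma_{a_p}(\sigma_p(s)),c_p(\sigma'_p(s))\big)<\eps
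\]
for two continuous families $\sigma,\sigma'$ of nondecreasing maps of $[0,1]$ onto itself. Then $a$ $\eps$-tracks $c$, with $\theta_p=\id$ wherever $\sigma_p=\sigma'_p$. Indeed, for small $\kappa>0$ the inequality persists if $\sigma,\sigma'$ are replaced by the homeomorphisms $(1-\kappa)\sigma+\kappa\,\id$ and $(1-\kappa)\sigma'+\kappa\,\id$. One then composes the first with the inverse of the second.
\end{remark}

The next two lemmas do not use controllability.

\begin{lemma}\label{lem:corr}
Let $a_p:x_p\to y_p$ be a normal family over a compact metric space $P$, and let $\eps>0$. There are $\delta>0$ and a normal family
\[
a_p[x,y]:x\to y,\qquad p\in P,\quad d(x,x_p)<\delta,\quad d(y,y_p)<\delta,
\]
such that $a_p[x_p,y_p]=a_p$ and the curve of $a_p[x,y]$ is uniformly within $\eps$ of $\gamma_{a_p}$. This family is simple if $a$ is.
\end{lemma}

\begin{proof}
Write $a_p=(x_p,u_p)$ and $T_p=T(u_p)$. For $\lambda\in C([0,1],\R)$ with $|\lambda|<1/2$, define the time-changed control $u_p^\lambda$ by
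\[
u_p^\lambda\Big(T_p\int_0^s(1+\lambda)\Big)=u_p(sT_p),\qquad s\in[0,1].
\]
It has the same values and the same number of switchings as $u_p$. It is continuous in $(p,\lambda)$ for $\rho$, because the time changes are uniformly bi-Lipschitz and vary continuously. The control $u_p^\lambda$ steers $x$ to $E(p,x,\lambda)=z(1)$, where
\[
z'(s)=T_p\,(1+\lambda(s))\,F\big(z(s),u_p(sT_p)\big),\qquad z(0)=x .
\]
The maps $E$ and $\partial_\lambda E$ are continuous near the points $(p,x_p,0)$, and
\[
\partial_\lambda E(p,x_p,0)\,\mu=\partial_x\phi(T_p,x_p,u_p)\int_0^1\mu(s)\,v_{a_p}(s)\,ds .
\]
So an arc is normal exactly when this linear map is onto. In particular, normality is an open condition in any family.

By compactness there is a finite-dimensional space $\Lambda\subset C([0,1],\R)$ on which the linear map is onto for every $p$. Fix a scalar product on $\Lambda$. The orthogonal complements $\Lambda_p$ of the kernels form a continuous vector bundle of rank $n$ over $P$. By the implicit function theorem with parameters, for $\delta$ small the equation $E(p,x,\lambda)=y$ has a unique small solution $\lambda\in\Lambda_p$. It is continuous in $(p,x,y)$ and vanishes at $(p,x_p,y_p)$. Set $a_p[x,y]=(x,u_p^\lambda)$. After decreasing $\delta$, these arcs are normal and their curves are within $\eps$ of $\gamma_{a_p}$.
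\end{proof}

\begin{lemma}\label{lem:glue}
Let $Q$ be a subpolyhedron of a compact polyhedron $P$. Put $Z=(P\times\{0\})\cup(Q\times[0,1])$, with projection $\pi:Z\to P$. Let $g_{p,t}:x_p\to y_p$ be a normal family over $Z$. Then $(g_{q,1})_{q\in Q}$ extends to a normal family $a_p:x_p\to y_p$ over $P$, which is simple if $g$ is.

Moreover, given $\eps>0$ and a compatible metric on $P$, one can arrange that $\gamma_{a_p}$ is uniformly within $\eps$ of $\gamma_{g_{r(p)}}$. Here $r:P\to Z$ is continuous, $r(q)=(q,1)$ for $q\in Q$, and $\pi\circ r$ is within $\eps$ of the identity.
\end{lemma}

\begin{proof}
By the homotopy extension property there is a retraction $(R_1,R_2):P\times[0,1]\to Z$. For $\kappa\in(0,1]$ put
\[
r(p)=\big(R_1(p,\kappa),\ \min\{1,R_2(p,\kappa)/\kappa\}\big)\in Z .
\]
Then $r(q)=(q,1)$ on $Q$, and $\pi\circ r\to\id$ uniformly as $\kappa\to0$. For small $\kappa$ the endpoints of $g_{r(p)}$ are thus as close as we wish to $x_p$ and $y_p$. Apply Lemma~\ref{lem:corr} to $g$ and set $a_p=g_{r(p)}[x_p,y_p]$.
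\end{proof}

L-local controllability enters the proofs only through the following lemma.

\begin{lemma}\label{lem:single}
Let \eqref{eq:C} be L-locally controllable, and let $\Omega\subset M$ be open and connected. For all $x,y\in\Omega$ there is a normal arc $x\to y$ in $\Omega$ with piecewise constant control.
\end{lemma}

\begin{proof}
By continuity of the flows, the closure of $\A_{x,\Omega}$ in $\Omega$ contains $\A_{z,\Omega}$ whenever it contains $z$. It is therefore open, and so equals $\Omega$. A control is a $\rho$-limit of piecewise constant controls with values in the same compact set. Hence the states attained from $x$ within $\Omega$ by piecewise constant controls are dense in $\Omega$.

Let $\F=\{F(\cdot,u)\mid u\in U\}$. Consider the maps
\[
(t_1,\dots,t_k)\mapsto e^{-t_kf_k}\circ\dots\circ e^{-t_1f_1}(y),\qquad f_i\in\F,
\]
defined for those $t_i>0$ for which the broken trajectory exists and stays in $\Omega$. Choose one that has rank $k$ at some point, with $k\ge0$ maximal. It embeds a neighborhood of that point onto a submanifold $N$. By maximality every $f\in\F$ is tangent to $N$. So a trajectory starting in $N$ remains in $N$ as long as it stays in an open set in which $N$ is closed. L-local controllability then forces $k=n$.

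Thus $N$ is open, and each of its points is joined to $y$ in $\Omega$ by a normal arc with piecewise constant control. By the first paragraph we can reach $N$ from $x$, and we concatenate.
\end{proof}

\subsection{Growing a detour}

\begin{proof}[Proof of Lemma~\ref{lem:detour}]
Let $\delta_0$ be given by Lemma~\ref{lem:corr} for $a$ and $\eps$. The control of $\beta_p|_{[1-t,1]}$ steers $\gamma_{\beta_p}(1-t)$ to $x_p$. Since $P\times[0,1]$ is compact, there is $\delta\in(0,\eps)$ such that this control, applied at any point within $\delta$ of $\gamma_{\beta_p}(1-t)$, defines an arc that stays within $\eps$ of the image of $\gamma_{\beta_p}$ and ends within $\delta_0$ of $x_p$.

Now let $\eta$ $\delta$-track the reversed curves, with homeomorphisms $\theta_p$. The arc $\eta_p|_{[0,\theta_p(t)]}$ starts at $x_p$ and ends within $\delta$ of $\gamma_{\beta_p}(1-t)$. Define $\ell_{p,t}$ by following this arc and then applying the control of $\beta_p|_{[1-t,1]}$. Its endpoint $w_{p,t}$ is within $\delta_0$ of $x_p$, so we may set
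\[
a_{p,t}=a_p[w_{p,t},y_p].
\]
The arc $\ell_{p,0}$ has duration zero. Since $\eta_p$ ends exactly at $z_p$, we have $\ell_{p,1}=\eta_p\beta_p$. Hence $w_{p,0}=w_{p,1}=x_p$, and $a_{p,0}=a_{p,1}=a_p$. The arcs $\ell_{p,t}a_{p,t}$ go from $x_p$ to $y_p$, and they are normal because the $a_{p,t}$ are. All the operations used preserve simplicity.
\end{proof}

\begin{remark}\label{rk:mirror}
This proof works for any system, in particular for $-F$. Reversing time gives the mirror statement: if $a_p:x_p\to y_p$ is normal, $\beta_p$ starts at $y_p$, and $\zeta$ tracks the reversed curves of $\beta$ closely enough, then $a_p$ is homotopic to $a_p\beta_p\zeta_p$. The estimates and the assertion on simplicity are unchanged.
\end{remark}

\subsection{Tracking compact families}

\begin{proof}[Proof of Proposition~\ref{prop:abs}]
Let $c$ be a family of paths over a compact polyhedron $P$. We argue by induction on $k=\dim P$. Since $\eps$ is arbitrary, it suffices to $2\eps$-track $c$.

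If $k=0$, cut each path into pieces contained in open balls of radius $\eps$, and apply Lemma~\ref{lem:single} in these balls. Let now $k\ge1$, and assume the proposition in dimensions less than $k$.

\smallskip
\emph{Step 1: two nested steering laws.} Fix $o\in M$, and let $B_o$ be the open ball of center $o$ and radius $\eps$. Lemma~\ref{lem:single} gives a normal loop at $o$ in $B_o$ with piecewise constant control. Applying Lemma~\ref{lem:corr} to it, we get an open ball $W_o\subset B_o$ centered at $o$ and a simple normal family
\[
\tau'(x,y):x\to y,\qquad x,y\in W_o,\qquad\text{with curves in }B_o .
\]
Repeating this inside $W_o$, we get an open ball $V_o\subset W_o$ centered at $o$ and a simple normal family
\[
\tau(x,y):x\to y,\qquad x,y\in V_o,\qquad\text{with curves in }W_o .
\]

\smallskip
\emph{Step 2: filling a simplex.} Let $\Delta$ be a $k$-simplex, and let $p\mapsto x_p$ and $p\mapsto y_p$ be continuous maps from $\Delta$ to $V_o$. Let $a_p:x_p\to y_p$, $p\in\partial\Delta$, be a simple normal family with curves in $V_o$. We claim that it extends to a simple normal family $x_p\to y_p$ over $\Delta$, with curves in $B_o$.

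Write $\simeq$ for the existence of a simple homotopy, between families over $\partial\Delta$, with curves in $B_o$. The curves of a compact family fill a compact set. So if they lie in an open set, all curves sufficiently near them do too, and we choose the errors in the lemmas accordingly.

Since $\dim\partial\Delta=k-1$, the reversed curves of $\tau(o,x_p)$, $p\in\partial\Delta$, can be tracked with any precision by a simple normal family $\eta_p:x_p\to o$. Choose it so that its curves lie in $W_o$ and Lemma~\ref{lem:detour} applies. Then
\begin{equation}\label{eq:first}
a_p\ \simeq\ \eta_p\,\tau(o,x_p)\,a_p\ \simeq\ \eta_p\,\tau(o,y_p),
\end{equation}
where the second homotopy is $t\mapsto\eta_p\,\tau\big(o,\gamma_{a_p}(t)\big)\,a_p|_{[t,1]}$.

The family $\eta$ is defined only over $\partial\Delta$, but all its arcs end at $o$. Apply Remark~\ref{rk:mirror} to $\eta$ and to the loop $\tau'(o,o)$. This loop does not depend on $p$. By the case $k=0$, its reversed curve can be tracked as closely as required by one normal arc $\zeta:o\to o$ with piecewise constant control. Hence
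\begin{equation}\label{eq:second}
\eta_p\ \simeq\ \eta_p\,\tau'(o,o)\,\zeta\ \simeq\ \tau'(x_p,o)\,\zeta ,
\end{equation}
where the second homotopy is $t\mapsto\eta_p|_{[0,1-t]}\,\tau'\big(\gamma_{\eta_p}(1-t),o\big)\,\zeta$. It is defined because $\eta_p$ stays in $W_o$.

Together, \eqref{eq:first} and \eqref{eq:second} give
\[
a_p\ \simeq\ \tau'(x_p,o)\,\zeta\,\tau(o,y_p),\qquad p\in\partial\Delta .
\]
The right-hand side is a simple normal family over all of $\Delta$, with curves in $B_o$. Lemma~\ref{lem:glue}, for the pair $(\Delta,\partial\Delta)$, proves the claim.

\smallskip
\emph{Step 3: subdivision.} The set $K=c(P\times[0,1])$ is compact. Choose $\delta\in(0,\eps)$ such that every ball of radius $2\delta$ centered in $K$ lies in some $V_o$. Subdivide $P$, and cut $[0,1]$ into consecutive closed intervals $I_1,\dots,I_N$, so that $c(\Delta\times I_j)$ has diameter less than $\delta$ for every simplex $\Delta$ and every $j$.

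Fix $j$. By the induction hypothesis, over the $(k-1)$-skeleton there is a simple normal family $a^j$ that $\delta$-tracks the paths $c_p|_{I_j}$, rescaled to $[0,1]$. For each $k$-simplex $\Delta$, the set $c(\Delta\times I_j)$ and the curves of $a^j$ over $\partial\Delta$ lie in a common $V_o$. By Step~2, $a^j$ extends over $\Delta$, with the endpoints of $c_p|_{I_j}$ and with curves in $B_o$.

We now have $a^j$ over $P$. For every $p$, each point of the curve of $a^j_p$ is within $2\eps$ of each point of $c_p(I_j)$. Therefore $a^1_p\cdots a^N_p$ $2\eps$-tracks $c$: take $\theta_p$ affine on each $I_j$, mapping it onto the interval that corresponds to $a_p^j$.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the converse assertion, let $\Omega$ be an open ball centered at $x$, and let $y\in\Omega$. An arc that tracks closely enough a path from $x$ to $y$ in $\Omega$ stays in $\Omega$. Thus $\A_{x,\Omega}=\Omega$.

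The first assertion is the case $Q=\emptyset$ of the second. We prove the second here for compact $P$, and deduce the general case in Appendix~\ref{app}. We may take $\eps$ constant, and it suffices to $3\eps$-track $c$. Put $x_p=c_p(0)$.

Proposition~\ref{prop:abs}, over $P\times[0,1]$, gives a simple normal family $b_{p,t}$ that $\eps$-tracks the paths $s\mapsto c_p(ts)$. In particular $\beta_p=b_{p,0}$ is a loop that stays within $\eps$ of $x_p$. Let $\delta<\eps$ be given by Lemma~\ref{lem:detour} for $a$ and $\beta$ over $Q$. By Proposition~\ref{prop:abs} again, over all of $P$ there is a simple normal family $\eta$ that $\delta$-tracks the reversed curves of $\beta$.

Define a normal family $g$ over $Z=(P\times\{0\})\cup(Q\times[0,1])$ as follows. Put $g_{p,0}=\eta_pb_{p,1}$. Over $Q\times[0,1]$, run successively through the homotopies
\begin{align}
&\eta_q\;b_{q,t}\;a_q|_{[t,1]}, &&t\text{ going from $1$ to $0$},\label{eq:H1}\\
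&\ell_{q,t}\;a_{q,t}, &&t\text{ going from $1$ to $0$},\label{eq:H2}
\end{align}
the second being that of Lemma~\ref{lem:detour}. The first leads from $g_{q,0}$ to $\eta_q\beta_qa_q$, and the second from there to $g_{q,1}=a_q$. The family $g$ is simple if $a$ is.

We check that $g$ $2\eps$-tracks the paths $c_{\pi(z)}$, $z\in Z$, by exhibiting $\sigma$ and $\sigma'$ as in Remark~\ref{rk:rep}.
\begin{itemize}
\item In \eqref{eq:H1}, give one third of $[0,1]$ to each factor. First run through $\eta_q$ linearly while $c_q$ rests at $x_q$. Then run through $b_{q,t}$ with its tracking parametrization, and through $c_q|_{[0,t]}$ linearly. Finally run linearly through $a_q|_{[t,1]}$ and $c_q|_{[t,1]}$. Over $P\times\{0\}$ use the same rule with $t=1$.
\item In \eqref{eq:H2}, use the first two thirds for $\ell_{q,t}$ while $c_q$ rests at $x_q$. For all $t$, parametrize $\gamma_{\ell_{q,t}}$ by the map $[0,2/3]\to[0,1]$ that the previous rule assigns to $\ell_{q,1}=\eta_q\beta_q$. On the last third run linearly through $a_{q,t}$ and $c_q$.
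\end{itemize}
The two rules agree at the junction. They define continuous $\sigma,\sigma'$ because the total durations are positive. All errors are less than $2\eps$, since $\eta_p$ and $\ell_{q,t}$ stay within $2\eps$ of their starting points. Over $Q\times\{1\}$ we have $\sigma=\sigma'$, since $\ell_{q,0}$ has duration zero.

So $g$ $2\eps$-tracks these paths, with homeomorphisms $\theta_z$ equal to the identity over $Q\times\{1\}$. Apply Lemma~\ref{lem:glue} with a sufficiently small error. By uniform continuity of $c$, the resulting extension of $a$ $3\eps$-tracks $c$, with homeomorphisms $\theta_{r(p)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
(i) The curves of a motion planner on $O$ are a continuous choice of paths on $O$. Conversely, $O$ is a smooth manifold, hence a polyhedron, and Theorem~\ref{thm:main} turns a continuous choice of paths on $O$ into a simple motion planner.

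For (ii) and (iii) we use the usual criterion. A map $f:X\to Y$ is a weak equivalence if, for all $k\ge0$, whenever $a:S^{k-1}\to X$ is continuous and $c:D^k\to Y$ extends $f\circ a$, the map $a$ extends over $D^k$ with $f\circ a$ homotopic to $c$ relative to $S^{k-1}$. Given $c:D^k\to\Pi(x,y)$, let $\eps_0>0$ be smaller than the injectivity radius on the compact set $c(D^k\times[0,1])$.

(ii) Suppose that $c(S^{k-1})\subset\Gamma(x,y)$. Apply Theorem~\ref{thm:main} over the open ball, with $Q=\emptyset$ and $\eps(p)=\eps_0(1-|p|)$. The map equal to $\gamma_{a_p}\circ\theta_p$ for $|p|<1$ and to $c_p$ for $|p|=1$ is continuous, with values in $\Gamma(x,y)$. Minimizing geodesics give a homotopy from it to $c$, relative to $S^{k-1}$.

(iii) As $U$ is compact, normal families are just continuous maps into $\Nor$. Suppose that $c_q=\gamma_{a_q}$ for a normal family $a$ over $S^{k-1}$. Theorem~\ref{thm:main} extends $a$ to a normal family that $\eps_0$-tracks $c$. Deform $\gamma_{a_p}$ to $\gamma_{a_p}\circ\theta_p$ by interpolating linearly between $\id$ and $\theta_p$, and then to $c_p$ along minimizing geodesics. Both deformations are stationary on $S^{k-1}$, so the criterion is met.

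Finally, let $a:D^k\to\Nor$ be continuous, and let a homotopy of its endpoints be given. The endpoint map of the space of all paths is a fibration, so the curves $\gamma_{a_p}$ extend to a family of paths over $D^k\times[0,1]$ with the given endpoints. Theorem~\ref{thm:main}, with $Q=D^k\times\{0\}$, provides the lift to $\Nor$.
\end{proof}

\appendix
\section{Noncompact parameter spaces}\label{app}

We deduce the second assertion of Theorem~\ref{thm:main} from the compact case. We may assume that $P$ is connected. Fix a vertex, and let $P_j$ be the subcomplex spanned by the vertices at edge distance $j$ or $j+1$ from it. The $P_j$, $j\ge0$, are compact, they form a locally finite cover of $P$, and $P_i\cap P_j=\emptyset$ when $|i-j|\ge2$.

For each even $j$, apply the compact case to $(P_j,P_j\cap Q)$. Use a precision smaller than $\frac12\min_{P_j}\eps$ and than the injectivity radius on $c(P_j\times[0,1])$. This extends $a$, with homeomorphisms $\theta_p$, to $Q'=Q\cup P_0\cup P_2\cup\cdots$. For $p\in Q'$ we can write
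\[
\gamma_{a_p}(\theta_p(s))=\exp_{c_p(s)}\xi(p,s),
\]
where $\xi$ is a continuous section of $c^*TM$ over $Q'\times[0,1]$, with $|\xi(p,s)|<\eps(p)/2$ and $\xi(p,0)=\xi(p,1)=0$.

Extend $\xi$ to $P\times[0,1]$ with the same two properties, by Tietze's theorem and a cutoff. The increasing homeomorphisms of $[0,1]$ form a convex subset of $C([0,1],\R)$, so $\theta$ extends to $P$ by Dugundji's theorem. Define a family of paths $c'$ over $P$ by
\[
c'_p(\theta_p(s))=\exp_{c_p(s)}\xi(p,s).
\]
It has the same endpoints as $c$, and $c'_p=\gamma_{a_p}$ for $p\in Q'$.

For each odd $j$, apply the compact case to $c'$ on $(P_j,P_j\cap Q')$, with precision $\frac12\min_{P_j}\eps$. This extends $a$ to a normal family over $P$ that $\frac\eps2$-tracks $c'$, with homeomorphisms $\theta'_p$ equal to the identity on $Q'$. It therefore $\eps$-tracks $c$, with the homeomorphisms $\theta'_p\circ\theta_p$, which are the identity on $Q$. Both rounds preserve simplicity. \qed

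\end{document}
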